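# Exact Solvability Conditions for Cone-preserving Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when a nonsymmetric algebraic Riccati equation, whose coefficient matrix is cross-positive on a product of proper cones, has a cone-preserving solution. No stability, irreducibility or regularity is assumed. The condition is a finite eigenvalue test that does not involve the cones, and for rational data it can be decided in polynomial time. We also show that the equation and its dual are both solvable precisely when an associated transport system decays locally.

## 1 Introduction

The Riccati equation
$$XBX+DX+XA+C=0 \tag{1}$$
and its dual
$$YCY+AY+YD+B=0 \tag{2}$$
occur in transport theory, in the Wiener–Hopf factorization of Markov chains [2] and in $H_\infty$ analysis [17]. In these settings one looks for solutions that are entrywise nonnegative or, more generally, preserve a cone. Existence results are phrased in terms of
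$$L=\begin{pmatrix}A&B\\ C&D\end{pmatrix},\qquad J=\begin{pmatrix}I_n&0\\0&-I_m\end{pmatrix}.$$

On the nonnegative orthant, both equations are solvable if $-L$ is a nonsingular or an irreducible singular M-matrix [8]. More generally, it suffices that $-L$ be a regular M-matrix, meaning that $Lz\le 0$ for some $z>0$ [9][11]. Vladu and Rantzer [18] passed to proper cones and proved that a cross-positive $L$ is stable if and only if (1) has a *stabilizing* cone-preserving solution. They asked which other parts of the theory, such as minimality, carry over.

None of these conditions is necessary for a cone-preserving solution to exist. On the orthant, solvability is known to be equivalent to the existence of a supersolution [10][15], but that is again a quadratic problem. Spectral criteria are known for a special quadratic equation [5] and for irreducible equations of quasi-birth-and-death type [14].

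This paper settles the existence question for every cross-positive $L$ on every pair of proper cones (Theorem 1). The criterion is decidable in polynomial time without knowledge of the cones (Corollary 1). To our knowledge, both statements are new even on the orthant. For general quadratic systems with nonnegative coefficients, such an algorithm would solve the square-root sum problem in polynomial time. Indeed, that problem reduces to comparing an entry $x$ of a minimal solution with a rational $p>0$ [6], and one may adjoin the equation $y=1+xy/p$. We also identify the weakening of stability that is equivalent to solvability of both (1) and (2) (Theorem 2).

The main difficulty is that general cones have no Frobenius normal form: some diagonal blocks of $L$ may preserve no cone at all. We show that these blocks are dominated by irreducible cone-preserving parts of $L$, and that they have only square-root singularities. Our starting point is the iteration of [8][18], written as a Laplace transform. Square-root singularities are classical for strongly connected nonnegative systems, whereas general reducible systems can have higher roots [1]. The relation between local decay and singularities of a spectral projector comes from the theory of absolute instability, see [12].

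Section 2 collects background and defines the quantities in the criterion. Section 3 contains the results and proofs, and Section 4 concludes.

## 2 Preliminaries

### 2.1 Definitions and Notation

We write $\sigma$, $\rho$ and $\alpha$ for the spectrum, the spectral radius and the largest real part of an eigenvalue. A matrix is stable if $\alpha<0$, and $\alpha=-\infty$ for an empty matrix. The notation $f\lesssim g$ means that $f\le cg$ for a constant $c$.

Let $P_\pm=(I\pm J)/2$. Blocks such as $A$, $C$ or $X$ are identified with square matrices of order $n+m$ by padding with zeros. The left side of (1) is denoted by $R(X)$, and
$$\mathcal TZ=DZ+ZA,\qquad \mathcal T_XZ=(D+XB)Z+Z(A+BX).$$
Thus
$$R(X+Z)=R(X)+\mathcal T_XZ+ZBZ. \tag{3}$$

### 2.2 Cone Theory

A cone $K$ is proper if it is closed, convex, pointed and has nonempty interior. Its dual is $K_*$. We write $z\succeq0$ for $z\in K$ and $z\succ0$ for interior points. A real matrix is cone-preserving, written $Z\succeq0$, if it maps the cone of its domain into that of its codomain. These matrices form a proper cone. A matrix $F$ is cross-positive if $y^TFx\ge0$ whenever $x\in K$, $y\in K_*$ and $y^Tx=0$.

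The following facts are standard [4][16]. The last one is Landau's theorem [19, Chap. II], applied to a strictly positive functional.

**Proposition 1.**

1. *$F$ is cross-positive if and only if $e^{tF}\succeq0$ for $t\ge0$.*
2. *For cross-positive $F$, $\alpha(F)$ is an eigenvalue with right and left eigenvectors in $K$ and $K_*$, called Perron vectors. If $F\succeq 0$, then $\alpha(F)=\rho(F)$.*
3. *For cross-positive $F$ and $Z\succeq0$, $\alpha(F)\le\alpha(F+Z)$. If $F$ is also stable, then $-F^{-1}\succeq0$.*
4. *On a proper cone, the norm is comparable to any strictly positive linear functional. For $Z\succeq0$, $\|Z\|\lesssim\|Zu\|$, uniformly for $u$ in a compact subset of the interior.*
5. *Suppose that the Laplace transform of a cone-valued measure on $[0,\infty)$ converges for large $\lambda$ and continues analytically along $(0,\infty)$. Then it converges for all $\lambda>0$.*

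From now on, $K_+\subset\mathbb R^n$ and $K_-\subset\mathbb R^m$ are proper cones, and **$L$ is cross-positive on $K=K_+\times K_-$**. Equivalently, $A$ and $D$ are cross-positive and $B,C\succeq0$. This is [18, Lemma 5], whose proof allows two different cones. We call $L$ *irreducible* if no face of $K$ other than $\{0\}$ and $K$ spans an $L$-invariant subspace.

For real $\xi$, the matrix $(e^{\tau L/k}e^{\mathrm i\xi\tau J/k})^k$ is the Fourier transform of a measure on $[-\tau,\tau]$ with cone-preserving values and total mass $e^{\tau L}$. Letting $k\to\infty$ gives
$$e^{\tau(L+\mathrm i\xi J)}=\int_{[-\tau,\tau]}e^{\mathrm i\xi t}\,p_\tau(dt),\qquad p_\tau\succeq0,\qquad p_{\tau+u}=p_u*p_\tau. \tag{4}$$
In particular, $\alpha(L+\mathrm i\xi J)\le\alpha(L)$.

### 2.3 Diagonal Blocks and Links

Let $\mathcal A$ be the complex algebra generated by $L$ and $J$. It is spanned by cone-preserving matrices, namely products of $P_\pm$ and $e^{\tau L}$, $\tau\ge0$. Choose a basis of eigenvectors of $J$ in which $\mathcal A$ is block triangular with as many blocks as possible. Let $Z^\circ$ be the block diagonal part of $Z\in\mathcal A$. The map $Z\mapsto Z^\circ$ is a homomorphism, and its kernel is the radical
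$$\mathcal R=\{Z\in\mathcal A:\operatorname{tr}(ZQ)=0\text{ for all }Q\in\mathcal A\}.$$

Let $Z\mapsto Z_i$, $1\le i\le q$, be the inequivalent representations among the diagonal blocks. They identify $\mathcal A/\mathcal R$ with a direct sum of full matrix algebras, whose identities we denote by $e_i$. Write $J_i=\operatorname{diag}(I_{n_i},-I_{m_i})$. Order the roots $s_1,\dots,s_{n_i+m_i}$ of $\det(L_i+sJ_i)$ by increasing real part, and put
$$a_i=\operatorname{Re}s_{m_i},\qquad b_i=\operatorname{Re}s_{m_i+1}.$$
Here $a_i=-\infty$ if $m_i=0$, and $b_i=\infty$ if $n_i=0$.

Let $\mathcal B\subset P_-\mathcal AP_+$ be the smallest complex subspace that contains $C$ and is closed under $\mathcal T$ and $(Z,Z')\mapsto ZBZ'$. It too is spanned by its cone-preserving elements, because their span contains $C$ and is closed under $e^{t\mathcal T}$, $t\ge 0$, and the product. Put $\mathcal N_k=\mathcal B\cap\mathcal R^k$. These spaces are closed under complex conjugation and vanish for large $k$.

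We say that there is a *link* $j\to i$ if, for some $k\ge1$, the image of $\mathcal N_k$ in $\mathcal R^k/\mathcal R^{k+1}$ contains an element $Z$ with $e_iZe_j\neq0$. The case $i=j$ is allowed. Blocks and links depend on $L$ and $J$ only.

## 3 Results

We state all the results first, beginning with the main one.

**Theorem 1.** *Equation (1) has a solution $X\succeq0$ if and only if*

- *(a) for each $i$, there is a real $s$ with $\alpha(L_i+sJ_i)\le0$, and*
- *(b) $a_i<b_j$ for each link $j\to i$.*

*In that case there is a minimal cone-preserving solution. Moreover, the minimal solution associated with $L-\lambda I$, $\lambda\ge0$, is an analytic function of $\sqrt\lambda$ near zero.*

**Corollary 1.** *Given $n$, $m$ and a rational $L$ that is cross-positive on some product $K_+\times K_-$, one can decide in polynomial time whether (1) has a cone-preserving solution. The cones need not be supplied.*

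On the orthant, the test can be carried out on the graph of $L$, which has an arc from $k$ to $l\ne k$ when $L_{lk}>0$. For a strongly connected component $c$, let
$$\mathcal I_c=\{s\in\mathbb R:\alpha(L_{cc}+sJ_{cc})\le0\}.$$

**Proposition 2.** *Let $K$ be the nonnegative orthant. Then (1) has a nonnegative solution if and only if every $\mathcal I_c$ is nonempty and $\inf\mathcal I_{c'}<\sup\mathcal I_c$ whenever $c'\ne c$ is reachable from $c$.*

**Remark 1.** On other cones, the invariant faces and diagonal blocks do not determine solvability. Let
$$K_\pm=\{(x_0,x_1,x_2):x_0,x_2\ge0,\ x_0x_2\ge x_1^2\},\qquad N(x_0,x_1,x_2)=(0,x_0,2x_1).$$
Then $e^{tN}$ preserves $K_\pm$ for all real $t$. Take $A=N-I$, $B=C=I$ and $D=\pm N-I$. Both signs give the same invariant faces and the single block $L_1=\left(\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right)$, with $a_1=b_1=0$.

For the plus sign, $N\in\mathcal N_1$, so there is a link $1\to1$ and no cone-preserving solution. For the minus sign there is no link, and $X=I$ is a solution. Yet in this case no shift $L+sJ$ is stable or regular, since $\alpha(L+sJ)=\sqrt{1+s^2}-1$ and the zero eigenvalue of $L$ is defective.

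Stability means that $e^{\tau L}\to0$. Our second theorem replaces $e^{\tau L}$ by
$$M(\tau)=\mathbb E\,e^{\tau(L+\mathrm i\xi J)},$$
where $\xi$ is a standard normal random variable.

**Theorem 2.** *The following are equivalent:*

- *(i) Equations (1) and (2) both have cone-preserving solutions.*
- *(ii) $M(\tau)\to0$ as $\tau\to\infty$.*
- *(iii) $M(\tau)=O(\tau^{-1/2})$ as $\tau\to\infty$.*

**Remark 2.** Consider the transport system $\partial_\tau u+J\partial_tu=Lu$ on the line $t\in\mathbb R$. The condition of [18] says that constant initial profiles decay. Condition (ii) says that Gaussian profiles decay at the origin, although they may grow while travelling away. The two equations need not be solvable together, as the scalar example $A=C=D=0$, $B=1$ shows.

The proofs rest on six lemmata. For $L-\lambda I$, equation (1) becomes $R(X)=2\lambda X$.

**Lemma 1.** *There is a function $x\succeq0$ with values in $\mathcal B$ such that*
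$$X(\lambda)=\int_0^\infty e^{-\lambda\tau}x(\tau)\,d\tau$$
*has the following properties.*

- *(i) It converges for large $\lambda$, and solves $R(X)=2\lambda X$ wherever it converges absolutely.*
- *(ii) Let $\lambda$ be real, and let $Z(t)\succeq0$ be a $C^1$ function with $\dot Z\succeq R(Z)-2\lambda Z$ for all $t\le0$. Then $X(\lambda)$ converges and $X(\lambda)\preceq Z(t)$.*
- *(iii) If $X(0)$ converges, then $X(0)+Z\succeq0$ for all sufficiently small real $Z\in\mathcal B$.*

*In particular, (1) has a cone-preserving solution if and only if $X(0)$ converges, and $X(0)$ is then the minimal one.*

*Proof.* Put $x^{(0)}=0$ and
$$x^{(k+1)}(\tau)=\tfrac12e^{\tau\mathcal T/2}C+\tfrac12\int_0^\tau e^{(\tau-u)\mathcal T/2}\big(x^{(k)}*Bx^{(k)}\big)(u)\,du.$$
These functions increase with $k$ and take cone-preserving values in $\mathcal B$. Their transforms satisfy
$$X^{(k+1)}=\int_0^\infty e^{u(\mathcal T-2\lambda)}\big(X^{(k)}BX^{(k)}+C\big)\,du.$$
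For $Z$ as in (ii), variation of constants gives
$$Z(t)\succeq\int_0^U e^{u(\mathcal T-2\lambda)}(ZBZ+C)(t-u)\,du\qquad\text{for all }U>0.$$
By induction, $X^{(k)}(\lambda)\preceq Z(t)$ for all $k$ and all $t\le0$.

For large $\lambda$, any fixed constant $Z\succ0$ satisfies the hypothesis of (ii). Hence $x^{(k)}$ converges almost everywhere to a function $x$, and (ii) follows by monotone convergence. Passing to the limit in the recursion gives $R(X)=2\lambda X$ for large $\lambda$. Analyticity and continuity then give (i).

For (iii), write $X=X(0)$. Let $\mathcal F$ be the space of real $Z$ with $-cX\preceq Z\preceq cX$ for some $c\ge 0$. The least such $c$ is a norm on $\mathcal F$. Since $\mathcal TX\preceq0$, we have $e^{t\mathcal T}X\preceq X$ for $t\ge0$, so $\mathcal F$ is $\mathcal T$-invariant. It therefore contains $-\mathcal TX=XBX+C$, and hence both $C$ and $XBX$. It follows that $\mathcal F$ is closed under $(Z,Z')\mapsto ZBZ'$, so it contains every real element of $\mathcal B$. ∎

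Let $Y(\lambda)$ be the corresponding transform for (2), and put
$$H_\lambda=J(L-\lambda I),\qquad \tilde A=A+BX(\lambda),\qquad \tilde D=D+X(\lambda)B.$$
As $\lambda\to\infty$, both $X$ and $Y$ tend to zero. For large $\lambda$, their graphs are therefore the stable and antistable subspaces of $H_\lambda$, and the stable spectral projector is
$$\Pi(\lambda)=\begin{pmatrix}I\\X\end{pmatrix}(I-YX)^{-1}\begin{pmatrix}I&-Y\end{pmatrix}. \tag{5}$$
With $S=\left(\begin{smallmatrix}I&0\\X&I\end{smallmatrix}\right)$ and $W=(I-YX)^{-1}Y$, we have
$$S^{-1}H_\lambda S=\begin{pmatrix}\tilde A-\lambda I&B\\0&\lambda I-\tilde D\end{pmatrix},\qquad S^{-1}\Pi S=\begin{pmatrix}I&-W\\0&0\end{pmatrix}. \tag{6}$$

Expanding the inverse in (5) shows that $\Pi J$ is the Laplace transform of a measure with cone-preserving values in $\mathcal A$. Wherever this transform converges, so do $X$ and $Y$. Further, $\Pi$ is an algebraic function of $\lambda$, and outside a finite set each of its branches is a spectral projector of $H_\lambda$ [13, Chap. II.1].

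**Lemma 2.** *Let $L$ be irreducible with $n,m\ge1$. Put $\phi(s)=\alpha(L+sJ)$ and $\mathcal I=\{s\in\mathbb R:\phi(s)\le0\}$.*

- *(i) $\phi(s)$ is a simple eigenvalue of $L+sJ$.*
- *(ii) If $X(\lambda)$ converges for all $\lambda>0$, then $\mathcal I\ne\emptyset$.*
- *(iii) If $\mathcal I\neq\emptyset$, then $X(0)$ and $Y(0)$ converge, and*
$$\alpha(\tilde D(0))=\min\mathcal I,\qquad \alpha(\tilde A(0))=-\max\mathcal I.$$
*The right Perron vectors of $\tilde A(0)$ and the left Perron vectors of $\tilde D(0)$ are interior, and $\|e^{t\tilde D(0)}\|\,\|e^{t\tilde A(0)}\|$ is bounded for $t\ge0$. The transform $\Pi J$ converges for $\lambda>0$, and*
$$\|X'(\lambda)\|+\|\Pi(\lambda)\|=O(\lambda^{-1/2})\qquad\text{as }\lambda\downarrow0.$$

*Proof.* Faces of $K$ are products, so their spans are $J$-invariant. An eigenvector $z\in K$ of $L+sJ$ generates a face that is invariant under $e^{t(L+sJ)}$, so $z\succ0$. A left eigenvector $y\in K_*$ gives the invariant face $K\cap y^\perp$, so $y$ is interior as well. Pairing with Perron vectors shows that all such eigenvectors belong to $\phi(s)$. The eigenspace is a line, since otherwise it would contain a nonzero boundary point of $K$. Left and right Perron vectors pair positively, which proves (i).

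Suppose that $X(\lambda)$ converges. Let $u$ be a right Perron vector of $\tilde A$ and $w$ a left Perron vector of $\tilde D$, both of unit length. By (6), $(u,Xu)$ is an eigenvector of $L+sJ$ with eigenvalue $\lambda$, for $s=\lambda-\alpha(\tilde A)$. By the identity
$$\begin{pmatrix}X&I\end{pmatrix}(L-\lambda I)=(\tilde D-\lambda I)\begin{pmatrix}-X&I\end{pmatrix}, \tag{7}$$
$(X^Tw,w)$ is a left eigenvector with eigenvalue $\lambda$, for $s=\alpha(\tilde D)-\lambda$. Hence $u$, $Xu$ and $w$ are interior, and
$$\phi\big(\lambda-\alpha(\tilde A)\big)=\phi\big(\alpha(\tilde D)-\lambda\big)=\lambda. \tag{8}$$
Since $\phi(s)\ge\max\{\alpha(A)+s,\alpha(D)-s\}$, the function $\phi$ attains its minimum. This proves (ii).

For (iii), take any $s\in\mathcal I$. Replacing $L$ by $L+sJ$ leaves $X$, $Y$ and $\Pi$ unchanged, so assume $s=0$. By (4), $H_\lambda$ has no imaginary eigenvalue for $\lambda>0$, and its stable projector is analytic there. By Landau's theorem, $\Pi J$, $X$ and $Y$ converge for $\lambda>0$. By (6), $\tilde A-\lambda I$ and $\tilde D-\lambda I$ are stable.

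Let $z=(z_+,z_-)\succ0$ be a Perron vector of $L$. Then (7) gives $(\tilde D-\lambda I)(z_--Xz_+)\preceq0$, so $Xz_+\preceq z_-$. Thus $X(0)$ converges, and by symmetry so does $Y(0)$. In terms of the original $L$, we have shown that
$$\alpha(\tilde D(0))\le s\le-\alpha(\tilde A(0))\qquad\text{for all }s\in\mathcal I.$$
Both bounds lie in $\mathcal I$ by (8).

Put $g(\lambda)=2\lambda-\alpha(\tilde A)-\alpha(\tilde D)$. Then $g(\lambda)>0$ for $\lambda>0$, and $g(0)\ge0$. The triples $(\lambda,u,w)$ with $0\le\lambda\le1$ form a compact set. Hence, uniformly on this interval,
$$e^{-2\lambda t}\|e^{t\tilde D}\|\,\|e^{t\tilde A}\|\lesssim e^{-g(\lambda)t},\qquad w^TXu\gtrsim1. \tag{9}$$

Let $E=X(0)-X(\lambda)\succeq0$. By (3),
$$EBE-\mathcal T_{X(0)}E=2\lambda X(\lambda).$$
Multiplying by the Perron vectors for $\lambda=0$ and using $g(0)\ge0$ gives $\|EBE\|\lesssim\lambda$.

We claim that $\|E\|\lesssim\sqrt\lambda$. Otherwise, along some sequence $\lambda\downarrow0$, the matrices $E/\|E\|$ tend to a nonzero $\Delta\succeq0$ in $\mathcal B$ with $\Delta B\Delta=0$ and $\mathcal T_{X(0)}\Delta=0$. Then $X(0)-\varepsilon\Delta$ solves (1). By Lemma 1(iii), it is cone-preserving for small $\varepsilon>0$, contradicting minimality.

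Since $\lambda\tau e^{-\lambda\tau}\le1-e^{-\lambda\tau}$, we have $0\preceq-\lambda X'\preceq E$. Hence $X'=O(\lambda^{-1/2})$. Differentiating $R(X)=2\lambda X$ and multiplying by $w^T$ and $u$ gives $-g\,w^TX'u=2w^TXu$. By (9), $1/g=O(\lambda^{-1/2})$. Finally, the two matrices in (6) commute, so
$$W=\int_0^\infty e^{-2\lambda t}e^{t\tilde A}Be^{t\tilde D}\,dt=O(1/g).$$
This bounds $\Pi$. ∎

The next lemma transfers such estimates to all diagonal blocks.

**Lemma 3.** *There are finitely many irreducible cross-positive matrices $L^c$ on product cones, each induced by $L$ on a quotient of two real subspaces invariant under $L$ and $J$, with the following property. Every $Z\succeq0$ in $\mathcal A$ induces matrices $Z^c\succeq0$, and*
$$\|Z^\circ\|\lesssim\sum_c\|Z^c\|. \tag{10}$$

We call the $L^c$ *constituents* of $L$.

*Proof.* We first find, by induction on the dimension, constituents such that $\rho(Z)=\max_c\rho(Z^c)$ for all $Z\succeq0$ in $\mathcal A$. If $L$ is irreducible, take $L$ itself.

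Otherwise, let a nontrivial face span an invariant subspace $U$. Put $G=K_*\cap U^\perp\ne\{0\}$ and $F=K\cap G^\perp\neq\{0\}$. Every $Z\succeq0$ in $\mathcal A$ satisfies $Z^TG\subset G$ and $ZF\subset F$. It therefore acts on $\operatorname{span}F$, preserving $F$, and on $\mathbb R^{n+m}/G^\perp$, preserving the cone dual to $G$. Both spaces have smaller dimension and both cones are proper. Taking $Z=P_\pm$ and $Z=e^{\tau L}$ shows that the cones are products, possibly with a zero factor, and that $L$ induces cross-positive matrices. A Perron vector of $Z$ either lies in $F$ or has nonzero image in the quotient. So $\rho(Z)$ is attained on one of the two spaces, which completes the induction.

Now let $Q_k\succeq0$ be a basis of $\mathcal A$. By the trace description of $\mathcal R$,
$$\|Z^\circ\|\lesssim\max_k|\operatorname{tr}(ZQ_k)|\lesssim\max_k\rho(ZQ_k)\lesssim\sum_c\|Z^c\|.\qquad ∎$$

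The right side of (10) is comparable to a linear functional. Consequently, if $\pi$ is a measure with cone-preserving values in $\mathcal A$, then the total variation of $\pi^\circ$ satisfies
$$\int\|d\pi^\circ\|\lesssim\sum_c\Big\|\int d\pi^c\Big\|. \tag{11}$$

The construction in Lemma 1 commutes with $Z\mapsto Z^c$ and $Z\mapsto Z^\circ$. We write $X^\circ(\lambda)$ for the transform of $x^\circ$, even where $X(\lambda)$ diverges. The same convention applies to $Y^\circ$, $\Pi^\circ$ and the individual blocks.

**Lemma 4.** *If $X(\lambda)$ converges for all $\lambda>0$, then condition (a) holds. Condition (a) implies the following.*

- *(i) $X^\circ$ and $Y^\circ$ converge absolutely for $\operatorname{Re}\lambda\ge0$. Further, $\Pi^\circ$ converges for $\lambda>0$ and is $O(\lambda^{-1/2})$ as $\lambda\downarrow0$.*
- *(ii) $\alpha(\tilde D_i(0))=a_i\le b_i=-\alpha(\tilde A_i(0))$ for each $i$.*
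- *(iii) $X^\circ$ is analytic in $\sqrt\lambda$ near zero.*

*Proof.* Constituents on which $J=\pm I$ have no $X$ or $Y$ and have constant $\Pi$, so they may be ignored. We first show that under either hypothesis, each remaining constituent has $\mathcal I^c\neq\emptyset$. Under the first hypothesis, this is Lemma 2(ii).

Suppose instead that (a) holds. The composition factors of a constituent are among the blocks $L_i$. By Lemma 2(i), the eigenvalue $\phi^c(s)$ belongs to exactly one factor. By continuity and the connectedness of $\mathbb R$, it is the same factor for all $s$. Thus $\phi^c(s)\le\alpha(L_i+sJ_i)$ for a fixed $i$, and $\mathcal I^c\ne\emptyset$.

It now suffices to derive (a) and (i)–(iii) from the nonemptiness of these sets. Lemma 2(iii) and (11) give (i), together with $(X^\circ)'=O(\lambda^{-1/2})$.

Let $Q\succeq0$ lie in $P_-\mathcal AP_+$ and fix $t\ge0$. Expand the exponentials in $e^{t\tilde D(\nu)}Qe^{t\tilde A(\lambda)}$ as perturbation series about $D$ and $A$. This exhibits the product as a Laplace transform in $(\nu,\lambda)$ of a measure with cone-preserving values in $\mathcal A$. By (11) and Lemma 2(iii),
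$$\|e^{t\tilde D_i(\nu)}Q_ie^{t\tilde A_i(\lambda)}\|\lesssim\sum_c\|e^{t\tilde D^c(0)}Q^ce^{t\tilde A^c(0)}\|\lesssim1$$
for $\operatorname{Re}\nu,\operatorname{Re}\lambda\ge0$, uniformly in $t$. The matrices $Q_i$ span $\mathbb C^{m_i\times n_i}$, so $\alpha(\tilde D_i(\nu))+\alpha(\tilde A_i(\lambda))\le0$. Hence there is a real $s$ with
$$\alpha(\tilde D_i(\nu))\le s\le-\alpha(\tilde A_i(\lambda))\qquad\text{for all such }\nu,\lambda. \tag{12}$$
By (6),
$$\det(L_i+sJ_i-\lambda I)=\det\big(\tilde A_i(\lambda)+sI-\lambda I\big)\det\big(\tilde D_i(\lambda)-sI-\lambda I\big).$$
With $s$ from (12), this is nonzero for $\operatorname{Re}\lambda>0$, which proves (a). At $\lambda=0$, viewed as a polynomial identity in $s$, it gives (ii).

Finally, $X^\circ$ is algebraic. By the bound on its derivative, its Puiseux series has the form $X^\circ(0)+\lambda^{1/2}X_{1/2}+o(\lambda^{1/2})$. Continuation twice around zero therefore changes $X^\circ$ by some $\delta=o(\lambda^{1/2})$. The graph of $X^\circ+\delta$ is invariant under $H_\lambda^\circ$, and hence under its spectral projector $\Pi^\circ$. By (6), this means that $\delta=\delta W^\circ\delta$. Since $W^\circ\delta\to0$ as $\lambda\downarrow0$, we get $\delta=0$. This proves (iii). ∎

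**Lemma 5.** *For $X\in\mathcal B$, the spectrum of $\mathcal T_X$ on $\mathcal N_1$ is*
$$\bigcup_{j\to i}\big(\sigma(D_i+X_iB_i)+\sigma(A_j+B_jX_j)\big).$$

*Proof.* The bimodule $\mathcal R^k/\mathcal R^{k+1}$ is a direct sum of rectangular matrix spaces. On each, $Z\in\mathcal A$ acts by some $Z_i$ from the left and some $Z_j$ from the right. Let $\mathcal V\subset\mathbb C^{m_i\times n_j}$ be the projection of $\mathcal N_k/\mathcal N_{k+1}$ onto one summand. The spectrum on $\mathcal N_1$ is the union of the spectra on all these spaces $\mathcal V$, and the nonzero ones correspond to the links. So it suffices to show that a nonzero $\mathcal V$ is all of $\mathbb C^{m_i\times n_j}$.

Consider the unital algebra $\mathcal C=\{T\in\mathbb C^{n_j\times n_j}:\mathcal VT\subset\mathcal V\}$. It contains $B_jZ_j$ for each $Z\in\mathcal B$. It is normalized by $e^{tA_j}$, because $e^{tD_i}\mathcal Ve^{tA_j}=\mathcal V$. Since
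$$D^pC=\sum_l\binom pl(\mathcal T^lC)(-A)^{p-l},$$
the algebra generated by $\mathcal C$ and $A_j$ contains every $B_jD_j^pC_j$. These matrices and $A_j$ generate the upper left corner of the full matrix algebra of block $j$. Hence $\mathcal C$ and $A_j$ have no nontrivial common invariant subspace.

The connected group $e^{tA_j}$ preserves the socle of the $\mathcal C$-module $\mathbb C^{n_j}$ and each of its isotypic components. The module is therefore semisimple and isotypic, so $\mathcal C=\mathbb C^{r\times r}\otimes I_l$ in a suitable basis. Derivations of a full matrix algebra are inner, so $A_j=A'\otimes I+I\otimes A''$. An eigenvector of $A''$ yields a common invariant subspace, which forces $l=1$.

Thus $\mathcal V$ is closed under all right multiplications. By the same argument it is closed under all left multiplications, and the claim follows. ∎

The last lemma is needed only for Theorem 2.

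**Lemma 6.** *Let $P(\mu)$ be a meromorphic family of projectors of rank $n$ with at most a simple pole at zero. Suppose that $P(\mu)$ commutes with $\bar P(\mu):=P(-\mu)$, and let $r=\operatorname{rank}\bar P(I-P)$. Then the residue of $P$ has rank $r$, and*
$$\Gamma=P\bar P+2\mu P(I-\bar P)$$
*is analytic near zero, with $\operatorname{rank}\Gamma(0)=n$.*

*Proof.* The function $T=P+\bar P$ is even, so it has no pole. Hence
$$T_1=(P-\bar P)^2=2T-T^2,\qquad T_2=P\bar P=\tfrac12(T^2-T)$$
are analytic. They are mutually annihilating projectors of ranks $2r$ and $n-r$.

The function $Q=\mu(P-\bar P)=Q_0+\mu^2Q_2+\cdots$ is analytic and even, and $Q_0$ is twice the residue. We have $Q=T_1QT_1$ and $Q^2=\mu^2T_1$. Therefore
$$Q_0^2=0,\qquad Q_0Q_2+Q_2Q_0=T_1(0).$$
So within the range of $T_1(0)$, the kernel and range of $Q_0$ coincide, and $\operatorname{rank}Q_0=r$. Finally, $\Gamma=T_2+Q+\mu T_1$, and $\Gamma(0)=T_2(0)+Q_0$ has rank $n$. ∎

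We can now prove the results.

*Proof of Theorem 1.* **Necessity.** Suppose that (1) has a cone-preserving solution, and let $X_*=X(0)\in\mathcal B$ be the minimal one. Lemma 4 gives (a). By Lemmata 4(ii) and 5, condition (b) says that $\mathcal T_{X_*}$ is stable on $\mathcal N_1$.

Suppose that it is not, and take the largest $k$ such that $\mathcal T_{X_*}$ is not stable on $\mathcal N_k$. Then $\dot\Delta=\mathcal T_{X_*}\Delta$ has a real solution in $\mathcal N_k$ that is bounded for $t\le0$ and has $\Delta(0)\ne0$. Consider, for $t\le0$,
$$U(t)=\int_{-\infty}^te^{(t-u)\mathcal T_{X_*}}\big[(\varepsilon\Delta+U)B(\varepsilon\Delta+U)\big](u)\,du.$$
We have $\mathcal N_kB\mathcal N_k\subset\mathcal N_{k+1}$, and $\mathcal T_{X_*}$ is stable on $\mathcal N_{k+1}$. For small real $\varepsilon$, the contraction principle therefore gives a real solution in $\mathcal N_{k+1}$ with $\sup_{t\le 0}\|U(t)\|=O(\varepsilon^2)$.

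By (3), $Z=X_*+\varepsilon\Delta+U$ satisfies $\dot Z=R(Z)$. By Lemma 1(iii), $Z(t)\succeq0$ for all $t\le0$. Lemma 1(ii) now gives $Z(0)\succeq X_*$, that is,
$$\varepsilon\Delta(0)+O(\varepsilon^2)\succeq0.$$
This holds for both signs of $\varepsilon$, so $\Delta(0)=0$, a contradiction.

**Sufficiency.** Assume (a) and (b). Using a fixed linear right inverse of $Z\mapsto Z^\circ$ on $\mathcal B$, choose $\hat X(\lambda)\in\mathcal B$ with $\hat X(\lambda)^\circ=X^\circ(\lambda)$. By Lemma 4, $\hat X$ is analytic for $\lambda>0$ and analytic in $\sqrt\lambda$ near zero.

We claim that $\Lambda=\mathcal T_{\hat X(\lambda)}-2\lambda$ is invertible on $\mathcal N_1$ for all $\lambda\ge0$. For $\lambda=0$, it is stable there by (b) and Lemmata 4(ii) and 5.

For $Z\in\mathcal B$, let $\beta(Z)$ be the spectral abscissa of $\mathcal T_Z$ on $\mathcal B$. The filtration by the $\mathcal N_k$ shows that $\beta(Z)$ depends only on $Z^\circ$, and it does so continuously. Stability on $\mathcal N_1$ and the inequalities $a_i\le b_i$ give $\beta(\hat X(0))\le0$. The cone-preserving elements form a proper cone in the real part of $\mathcal B$. Hence Proposition 1 gives, for $\lambda\ge0$ and finite $u$,
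$$\beta\Big(\int_0^ue^{-\lambda\tau}x(\tau)\,d\tau\Big)\le\beta\Big(\int_0^ux(\tau)\,d\tau\Big).$$
Letting $u\to\infty$ yields $\beta(\hat X(\lambda))\le0$, which proves the claim.

Start from $Z=\hat X(\lambda)$, whose residual $R(Z)-2\lambda Z$ lies in $\mathcal N_1$, and iterate
$$Z\mapsto Z-\Lambda^{-1}\big(R(Z)-2\lambda Z\big).$$
If the residual lies in $\mathcal N_k$, then so does the correction $\delta$. By (3), the new residual is
$$(\mathcal T_Z-\mathcal T_{\hat X})\delta+\delta B\delta\in\mathcal N_{k+1}.$$
After finitely many steps we obtain an exact solution in $\hat X(\lambda)+\mathcal N_1$, with the same analyticity properties as $\hat X$.

This solution is unique in $\hat X(\lambda)+\mathcal N_1$. Indeed, if two solutions differ by $\delta\in\mathcal N_k$, then $\Lambda\delta\in\mathcal N_{k+1}$, so $\delta\in\mathcal N_{k+1}$. It therefore equals $X(\lambda)$ for large $\lambda$. By Landau's theorem, $X(\lambda)$ converges and equals it for all $\lambda>0$. In particular, $X(\lambda)$ is bounded as $\lambda\downarrow0$, so $X(0)$ converges. This proves sufficiency and the last assertions of the theorem. ∎

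*Proof of Theorem 2.* For $\kappa>0$, let
$$M_\kappa(\tau)=\mathbb E\,e^{\tau(L+\mathrm i\kappa\xi J)}=\int e^{-\kappa^2t^2/2}\,p_\tau(dt)\succeq0.$$
For large $\lambda$,
$$(\lambda I-L-\mathrm i\xi J)^{-1}=\int_0^\infty e^{\mathrm i\xi t}e^{tH_\lambda}\Pi J\,dt-\int_{-\infty}^0e^{\mathrm i\xi t}e^{tH_\lambda}(I-\Pi)J\,dt.$$
Averaging gives the Laplace transform
$$\hat M_\kappa(\lambda)=\frac{\sqrt{2\pi}}{\kappa}\,e^{H_\lambda^2/(2\kappa^2)}\,\Pi(\lambda)J-\int_{-\infty}^0e^{-\kappa^2t^2/2}e^{tH_\lambda}J\,dt. \tag{13}$$
The last term is entire, and the factor in front of $\Pi$ is entire and invertible. Near zero, we regard all functions as functions of $\mu=\sqrt\lambda$.

**(ii) implies (i).** By (13), $\Pi$ continues analytically along $(0,\infty)$ and is $o(1/\lambda)$ as $\lambda\downarrow0$. By Landau's theorem, $X(\lambda)$ converges for $\lambda>0$, so Lemma 4 applies.

Continue $\Pi$ twice around zero. The result is a spectral projector of $H_\lambda$. By Lemma 4(iii), its block diagonal part still has the graph of $X^\circ$ as its range. It thus belongs to the same eigenvalues as $\Pi$, and equals $\Pi$. So $\Pi$ is meromorphic in $\mu$ and, being $o(\mu^{-2})$, has at most a simple pole.

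The spectral projectors $\Pi(\mu)$ and $\Pi(-\mu)$ commute. Lemma 6, applied to $\Pi$ and to $\Pi^\circ$, gives an analytic $\Gamma(\mu)\in\mathcal A$ such that $\Gamma^\circ(0)$ has rank $n$. The range of $\Gamma$ lies in that of $\Pi$, so
$$P_-\Gamma=XP_+\Gamma. \tag{14}$$
Since $X^\circ$ is bounded, $P_+\Gamma^\circ(0)$ has rank $n$. A block triangular matrix has at least the rank of its block diagonal part, so $P_+\Gamma(0)$ has rank $n$ too. By (14), $X$ is bounded as $\mu\to0$, and (1) has a cone-preserving solution. Condition (ii) is unchanged when the two cones are interchanged, so the same holds for (2).

**(i) implies (iii).** By Theorem 1, $X$, $Y$ and $\Theta=I-YX$ are analytic in $\mu$. We have $\det\Theta=\det\Theta^\circ$, and $(\Theta^\circ)^{-1}$ is the upper left block of $\Pi^\circ$. By Lemma 4(i), $\Theta$ is invertible for $\lambda>0$. Hence $\Pi$ is analytic there and meromorphic in $\mu$.

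Let $r$ be the rank of the projector $\Pi(-\mu)(I-\Pi(\mu))$. This rank is a trace, so it is the same for $\Pi^\circ$. By Lemmata 4(i) and 6, $(\Theta^\circ)^{-1}$ has at most a simple pole, with residue of rank at most $r$. The local Smith form of $\Theta^\circ$ then shows that $\det\Theta$ vanishes to order at most $r$.

On the other hand, the range of $\Pi(-\mu)$ meets the kernel of $\Pi(\mu)$ in dimension $r$. These spaces are the graphs of $X(-\mu)$ and $Y(\mu)$. So $I-Y(\mu)X(-\mu)$ has an $r$-dimensional kernel, and letting $\mu\to0$ gives $\dim\ker\Theta(0)\ge r$.

The local Smith form of $\Theta$ thus has at least $r$ positive exponents, whose sum is at most $r$. None of them exceeds one, so $\Pi$ has at most a simple pole in $\mu$.

It remains to return to the time domain. Let $f=\ell(M_\kappa)$, where $\ell$ is a strictly positive functional. By (13) and Landau's theorem, its Laplace transform $\hat f$ converges for $\operatorname{Re}\lambda>0$. Near zero,
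$$\hat f(\lambda)=\lambda^{-1/2}g_1(\lambda)+g_2(\lambda)$$
with $g_1,g_2$ analytic. Choose a Schwartz function $h\ge0$, positive on $[0,1]$, whose Fourier transform $\psi$ is supported in a sufficiently small interval about zero. For $\varepsilon>0$,
$$\int_0^\infty h(\tau-u)f(u)e^{-\varepsilon u}\,du=\frac1{2\pi}\int\psi(\omega)\hat f(\varepsilon+\mathrm i\omega)e^{\mathrm i\omega\tau}\,d\omega.$$
Let $\varepsilon\downarrow0$, using monotone convergence on the left and dominated convergence on the right. The right side becomes the Fourier integral of $(\mathrm i\omega)^{-1/2}\psi_1+\psi_2$, with $\psi_1,\psi_2$ smooth and compactly supported. This is $O(\tau^{-1/2})$, so
$$\int_{\tau-1}^\tau\|M_\kappa(u)\|\,du=O(\tau^{-1/2}).$$
Finally, $(t+t')^2\ge t^2/2-1$ for $|t'|\le1$. By (4),
$$M(\tau)\preceq e^{1/2}e^{uL}M_{1/\sqrt2}(\tau-u)\qquad\text{for }0\le u\le1\le\tau.$$
Integrating over $u$ gives (iii), which in turn implies (ii). ∎

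*Proof of Corollary 1.* We check that the data in Theorem 1 have polynomial size and can be computed in polynomial time. For the algebra we use the methods of [7].

A basis of $\mathcal A$ is found among words of polynomial length in $L$ and $J$, by extending words one letter at a time and discarding dependent ones. The same procedure works for $\mathcal B$. Indeed, with $\mathcal T'B'=AB'+B'D$,
$$\mathcal T(ZB'Z')=(\mathcal TZ)B'Z'+ZB'(\mathcal TZ')-Z(\mathcal T'B')Z'.$$
So $\mathcal B$ is spanned by the alternating products of matrices $\mathcal T^pC$ and $\mathcal T'^{\,p'}B$, with $p,p'<nm$, that begin and end with a factor of the first kind. The trace form gives $\mathcal R$, and rational linear algebra gives $\mathcal R^k$ and $\mathcal N_k$.

Let $z_1,\dots,z_q$ be a rational basis of the centre of $\mathcal A/\mathcal R$. For some integer $1\le t\le q^3$, the element $z=\sum_kt^kz_k$ takes distinct values $\theta_i$ on the blocks. If $\chi$ is its minimal polynomial, then $e_i$ is the value at $z$ of the polynomial $\chi(\theta)/((\theta-\theta_i)\chi'(\theta_i))$. Thus $e_i$ has coordinates in $\mathbb Q(\theta_i)$. Links are detected by testing rational polynomials for vanishing at $(\theta_i,\theta_j)$.

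Left multiplication by $e_iZ$ on $\mathcal A/\mathcal R$ has trace $(n_i+m_i)\operatorname{tr}Z_i$. Taking $Z=P_\pm$ and $Z=(L+sJ)^k$, and using Newton's identities, we obtain $n_i$, $m_i$ and $\det(\lambda I-L_i-sJ_i)$ over $\mathbb Q(\theta_i)$. For each $i$, condition (a) is now a sentence about polynomials in a fixed number of real variables. Condition (b) compares real algebraic numbers of polynomial degree and bit size. Both can be decided in polynomial time [3]. ∎

*Proof of Proposition 2.* By Lemma 2, the equation for a component $c$ has a minimal nonnegative solution $X_{cc}$ if and only if $\mathcal I_c\neq\emptyset$. In that case $\alpha(\tilde A_c)=-\sup\mathcal I_c$ and $\alpha(\tilde D_c)=\inf\mathcal I_c$, with positive right and left Perron vectors, respectively. These statements are immediate when $J_{cc}=\pm I$.

A minimal solution of (1) lies in $\mathcal A$. So its diagonal blocks are the $X_{cc}$, and $X_{c'c}=0$ unless $c'$ is reachable from $c$. For a matrix of this form, the off-diagonal equations read
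$$\tilde D_{c'}X_{c'c}+X_{c'c}\tilde A_c+F_{c'c}=0, \tag{15}$$
where $F_{c'c}$ is a polynomial with nonnegative coefficients in blocks closer to the diagonal. If the stated conditions hold, these are stable Sylvester equations, and solving them in order gives a nonnegative solution.

Conversely, let $X$ be the minimal solution. Suppose that $c'\ne c$ is reachable from $c$ and that $\inf\mathcal I_{c'}\ge\sup\mathcal I_c$. Both numbers are then finite, so the block $X_{c'c}$ is nonempty. Multiplying (15) by the Perron vectors gives $F_{c'c}=0$. Replacing $X_{c'c}$ by zero therefore yields a matrix $Z\ge0$ with $R(Z)\le0$. By Lemma 1(ii), $X_{c'c}=0$.

This is impossible, because $X_{lk}>0$ whenever an index $l>n$ is reachable from an index $k\le n$. To see this, take a counterexample with a shortest path. All terms of $R(X)_{lk}$ are nonnegative, so all vanish. The term $C$ shows that the path has length at least two. The terms $XA$ and $DX$ show that its second vertex exceeds $n$ and that its penultimate vertex is at most $n$. The path therefore has an interior arc from some $k'>n$ to some $l'\le n$. Then $X_{ll'}B_{l'k'}X_{k'k}>0$, a contradiction. ∎

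## 4 Conclusions

Whether a cross-positive Riccati equation has a cone-preserving solution is decided by eigenvalue conditions on the diagonal blocks of the algebra generated by $L$ and $J$, and on the links between them. The test covers unstable, reducible and critical coefficient matrices on arbitrary proper cones, and it takes polynomial time. A minimal solution exists whenever any cone-preserving solution does, which answers the minimality question in [18]. For the equation together with its dual, the exact counterpart of stability is local decay of the transport system.

The algorithm of Corollary 1 relies on exact arithmetic, and we make no claim about its practical efficiency. Natural next steps are a numerical method for the critical cases and corresponding criteria for matrix equations of higher degree.
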